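# A weighted undirected hierarchy attains the ideal speed–accuracy scaling in collective decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $N$ noisy individuals that observes a common signal for a time $T$ cannot reliably find its sign unless its strength is at least of order $(NT)^{-1/2}$. In the model of leaky, saturating units studied by Daniels and Romanczuk, critical slowing down is predicted to sustain integration only for times of order $\sqrt p\le\sqrt N$, where $p$ is the participation ratio of the leading eigenvector. We prove that the ideal order is nevertheless attained in the same model, at every fixed noise level and for all $T$ between a power of $\log N$ and $\exp(N^c)$. The networks are undirected, have nonnegative weights and self-connections, and are designed for the given $N$, $T$ and noise level. They consist of a uniform periphery and a hierarchical core whose size, like $p$, is polylogarithmic in $NT$. A vote within the core gives the answer at time $T$. By time $O(T\log\log NT)$ the answer is stored along the leading eigenvector. The construction rests on the fact that noise makes the response of an undirected network non-reciprocal.

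## Introduction

A collective can detect a signal too weak for any of its members by averaging over both members and time. An ideal observer simply adds up all the evidence [1]. Linear consensus networks come close to this observer [2], but their members neither forget nor saturate. For members that do both, a basic question is how much of the ideal performance can be recovered through the structure of their interactions.

The usual strategy is to tune the system near a bifurcation, where feedback nearly cancels forgetting [3, 4]. Saturation and noise then limit the integration time to order $\sqrt N$, a scale established rigorously for a mean-field model by Dawson [5]. Daniels and Romanczuk [6] asked how network structure changes this limit. From a local approximation and simulations they found a maximal decision time proportional to $\sqrt p$. They concluded that $p$ limits accuracy, and that localizing the leading mode on a rich club has a cost. In this picture the best network resolves signals of order $N^{-3/4}$, however long they last.

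Other sources of long timescales include adaptive gain control [7], populations of bistable units [8, 9], directed amplifying chains [10], and cascades of increasingly slow variables [11]. Closest in spirit to our result, Owen and Horowitz [12] showed that nonequilibrium kinetic schemes with nested timescales can have a sensitivity exponential in their size. These constructions use directed interactions, inhibition, or freely chosen rates and update rules. None of these is available in the model of [6], whose noiseless dynamics descends an energy function [13].

Here we find, up to a constant factor, the best speed–accuracy tradeoff over all weighted undirected networks in that model. Over a range of times that extends to $\exp(N^c)$, it is the tradeoff of the ideal observer.

## Results

### Model and task

We measure time in units of the individual relaxation time. The dynamics of [6] is

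$$
ds_i=\Big(-s_i+\mu\sum_j A_{ij}\tanh s_j+I\,\mathbf 1_{t\le T}\Big)dt+\sigma\,dW_i,\qquad s(0)=0,\tag{1}
$$

with independent Brownian motions $W_i$. A *network* is a symmetric matrix $A$ with nonnegative entries, which may include diagonal entries. Let $\lambda_c$ be its leading eigenvalue, $\hat e$ the corresponding positive unit eigenvector, and $p=1/\sum_i\hat e_i^4$. The task is to find the sign of $I$.

The trajectory is a function of the inputs $I(t\wedge T)+\sigma W_i(t)$. By the Neyman–Pearson lemma, every readout of every network therefore errs, for at least one sign of $I$, with probability at least

$$
\Phi\big(-|I|\sqrt{NT}/\sigma\big),\tag{2}
$$

where $\Phi$ is the standard normal distribution function.

### The optimal speed–accuracy tradeoff

**Theorem.** *For every $\sigma>0$ there are $c,C>0$ with the following property. Let $N,T\ge2$ and $M=\lceil\log NT\rceil$, and suppose that $\min(N,T)\ge(CM)^C$. Then there are a connected network $A$ with at most $N$ nodes and a set $V$ of nodes such that, for every $I\ne0$ and every $\mu$ with $|\mu-1|\le M^{-10}$, the following hold with probability at least*

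$$
1-C\exp\big(-c\min\{NTI^2,\ M\}\big).
$$

1. *The vote $\sum_{i\in V}\tanh s_i(T)$ has the sign of $I$.*
2. *The collective mode $\hat e\cdot s(t)$ has the sign of $I$ for all $t\in[CT\log M,\ (NT)^{10}]$.*

*All but $M^C$ of the nodes belong to a periphery of identical five-node motifs. Moreover $p\le M^C$ and $\lambda_c\asymp\sqrt{\log T}$.*

Fix an error rate below $1/2$ and let $N$ be large. Together with Eq. (2), the theorem shows that the weakest signal that any network can resolve by time $T$ is

$$
I_*(N,T)\asymp(NT)^{-1/2}\qquad\text{for}\quad(\log N)^{C'}\le T\le\exp(N^{c'}).
$$

Part 2 uses the readout of [6], and shows that the decision is retained long after the signal ends. We now describe the network. The proofs are in the Appendix.

### Breaking reciprocity with noise

Set $\mu=1$ and $I=0$. Let $\chi_{ij}$ be the derivative of the stationary mean of $\tanh s_i$ with respect to a constant field applied to node $j$. At a stable fixed point of the noiseless dynamics, the corresponding matrix is symmetric. With noise it need not be.

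**Lemma 1.** *For every $\sigma>0$ there is a connected network of five nodes, two of which satisfy $\chi_{21}>\chi_{12}$.*

Fix such a *motif*. We call node 1 its *in-port* and node 2 its *out-port*.

### Building the network

Let $q$ be a large integer depending only on $\sigma$, and set

$$
\theta=M^{-q},\qquad \alpha=\theta^{3/2},\qquad n=\theta^{-16},\qquad m=\theta^{-400},\qquad \ell=M^5 .
$$

**Amplifiers.** An amplifier has $\ell$ layers, with $m_j$ motifs in layer $j$. We take $m_j=m$, with one exception: the first layer of the first amplifier is the periphery, and has as many motifs as $N$ allows. Every out-port in layer $j$ is joined to every in-port in layer $j+1$ with weight $\varepsilon_j/\sqrt{m_jm_{j+1}}$.

Write $h_j/\sqrt{m_j}$ and $g_j/\sqrt{m_j}$ for the fields on the in-ports and out-ports of layer $j$. We call $u=h_1$ the *drive* and $v=g_\ell$ the *load*. In static linear response,

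$$
h_{j+1}=\varepsilon_j(\chi_{21}h_j+\chi_{22}g_j),\qquad g_j=\varepsilon_j(\chi_{11}h_{j+1}+\chi_{12}g_{j+1}).\tag{3}
$$

Let $\varrho(y)$ be the Perron root of

$$
\begin{pmatrix}\chi_{21}/y&\chi_{22}/y\\ y\chi_{11}&y\chi_{12}\end{pmatrix},\tag{4}
$$

and put $z=\sqrt{\chi_{21}/\chi_{12}}>1$ and $r=\sqrt z$. We take $\varepsilon_j=1/\varrho(r)$ for $j<\ell_1$ and $\varepsilon_j=1/\varrho(1)$ afterwards.

The gain $G$ is the value of $\chi_{21}h_\ell$ when $u=1$ and $v=0$. We will see that $G\asymp r^{\ell_1}$, and we choose $\ell_1$ so that $G\asymp\theta^{-12}$. Transmission in the reverse direction is exponentially small in $\ell$, as in the non-Hermitian chain of Hatano and Nelson [14].

**Pools.** A node with self-weight $K$ has drift $b(x)=-x+K\tanh x$ and stationary density

$$
\pi(x)\propto e^{-x^2/\sigma^2}(\cosh x)^{2K/\sigma^2}.
$$

Let $\tau(K)$ be its inverse spectral gap and $\beta(K)=2\sigma^{-2}\pi(x\tanh x)$ its susceptibility.

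Pool $k$ consists of $n$ such nodes with self-weight $K_k$ and no edges among them. Its *activity* $X_k$ is the average of $\tanh s_i$ over the pool. We take $K_1$ to be a large constant and choose $K_1<\dots<K_L$ with $\tau_{k+1}=4\tau_k$. Here $L$ is the last index with $\tau_L\le c_0T$, for a small constant $c_0$. A final pool has $K_{L+1}=K_L+1/M$.

**Wiring.** For $1\le k\le L+1$, every node of pool $k$ is joined

- to every out-port in the last layer of amplifier $k$, with weight $2c_k/(\beta_kG\sqrt m)$, where $c_1=\alpha$ and $c_k=\theta^2$ for $k\ge2$;
- to every in-port in the first layer of amplifier $k+1$, with weight $\theta^{14}/\sqrt m$.

The last layer of amplifier $L+2$ is joined back to pool $L+1$ in the same way as the last layer of amplifier $L+1$. The voting set $V$ is pool $L$.

### Following the signal through the hierarchy

In outline, each stage doubles the mean of its input and averages it over four times as long. The fluctuations therefore keep the same small amplitude $\alpha$ at every level, and the pool activities stay in their linear range. The signal grows to order $\alpha\,2^LI\sqrt N\asymp\alpha I\sqrt{NT}$. The loop through amplifier $L+2$ then locks in its sign.

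The difficulty is that in the early stages the signal can be far smaller than the error of any linear approximation. We show that these errors average out over time as fast as the noise does.

## Discussion

The approximation in [6] concerns a single mode near its bifurcation, and our result does not dispute it there. It shows that the resulting limit belongs to that mechanism and does not extend to the model as a whole. A network with a localized leading mode can use the evidence of the entire group for times far beyond $\sqrt N$. The function of its small core is to hold a ladder of timescales, which recalls the slow dynamics attributed to cortical rich clubs [15]. The global coupling need only be accurate to an inverse power of $\log NT$, whereas cancelling the leak for a time $T$ requires precision of order $1/T$.

Equilibrium systems behave differently. Start the Glauber dynamics of any $N$-spin ferromagnet in zero-field equilibrium at unit temperature, and apply a field $I>0$ for any length of time. By monotonicity, its law stays stochastically below the Gibbs measure at field $I$. An increasing odd readout is then positive with probability at most $\frac12e^{2NI}$, so signals much weaker than $1/N$ are never resolved. Eq. (1) passes this barrier once $T\gg N$, although its couplings are also symmetric and positive.

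The result is an asymptotic existence theorem, with large constants that we have not estimated. The decision is held by the core, and we do not show that the periphery adopts it. It remains open whether unweighted graphs suffice, and whether the factor $\log M$ in part 2 can be removed.

## Appendix

### Conventions

We take $\mu=1$ until the last subsection, and $I=0$ until the signal is introduced. Constants $c,C$ depend only on $\sigma$. The symbol $\Lambda$ denotes a factor $M^C$ whose exponent may change from line to line but does not depend on $q$. We fix $q$ so that $\Lambda\theta^{1/4}\to0$ for every $\Lambda$ that occurs, and then take $M$ large.

All times lie in $[0,e^{11M}]$, and $\|\cdot\|$ is the supremum over time. A quantity is *negligible* if it is $O(e^{-cM^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Bounds that hold w.o.p. at fixed times extend to all times, by a union bound over a grid of mesh $e^{-CM}$ and the Brownian modulus of continuity. We set $t_0=M^4$ and $t_1=M^6$.

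We work with a *clipped* system. The normalized amplifier fields are truncated to $[-Q,Q]$, where $Q=\theta^{-20}$, and the fields on pools $1,\dots,L$ are truncated to $[-\theta,\theta]$. Square brackets denote these truncations. We will show that w.o.p. they never act, so that the clipped and true systems agree.

The *box* is the set of states with all $|s_i|\le M$. Interactions in the clipped parts are $O(\sqrt M)$. From any start in the box, these parts are therefore w.o.p. in the box at all times $t\ge1$.

Three standard tools are used throughout.

- **Comparison.** With a common noise, all states are increasing functions of the initial states and the applied fields.
- **Concentration.** A stochastic integral with quadratic variation at most $w$ exceeds $y$ with probability at most $e^{-y^2/2w}$.
- **Steering.** By Girsanov's theorem and Pinsker's inequality, adding an adapted drift $d$ changes the law of the path by at most $(2\sigma)^{-1}(\mathbb E\int|d|^2)^{1/2}$ in total variation. In particular, if the drift is $\Lambda$-Lipschitz, starts at distance $\eta$ give laws within $\Lambda\eta$ at time 1.

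### Derivation of the non-reciprocal motif

*Proof of Lemma 1.* **A biased pair.** Join two nodes $x,y$ with weight $w<1$, and apply constant fields $h,g$. Their stationary paths solve the contracting equations

$$
x=h+\eta+w\,e^{-t}*\tanh y,\qquad y=g+\eta'+w\,e^{-t}*\tanh x,
$$

where $\eta,\eta'$ are independent stationary Ornstein–Uhlenbeck processes. The solution is smooth in $(w,h,g)$, uniformly in the noise. Define

$$
\varphi(h)=\mathbb E\tanh(h+\eta_0),\qquad D_i(h)=\int_0^\infty t^ie^{-t}\operatorname{Cov}\big(\tanh(h+\eta_0),\tanh(h+\eta_t)\big)\,dt .
$$

Expanding in $w$ and using the reversibility of $\eta'$ gives

$$
\mathbb E\tanh y=\varphi(g)+w\varphi'(g)\varphi(h)+w^2\Big\{\varphi'(h)\big(\varphi'(g)\varphi(g)+\tfrac12D_1'(g)\big)+\tfrac12\varphi''(g)\big(\varphi(h)^2+D_0(h)\big)\Big\}+O(w^3).
$$

With $D=D_0-D_1$, it follows that

$$
\partial_h\mathbb E\tanh y-\partial_g\mathbb E\tanh x=\tfrac12w^2\big\{\varphi''(g)D'(h)-\varphi''(h)D'(g)\big\}+O(w^3).\tag{5}
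$$

By the Hermite expansion, the covariance has the form $\sum_{j\ge1}d_j^2e^{-jt}$. Hence $D=\sum_j d_j^2\,j/(j+1)^2>0$.

If the braces in Eq. (5) vanished for all $h,g>0$, then $D$ would be a positive multiple of $\varphi'$, since both vanish at infinity. This is impossible, because $D(h)\le Ce^{-4h}$ while $\varphi'(h)\ge ce^{-2h}$. So we can fix $w,h,g>0$ for which Eq. (5) is nonzero.

**Supplying the bias.** Take two copies $(x_1,y_1)$, $(x_2,y_2)$ of the pair, without applied fields. Add a node $o$ of self-weight $J$, joined to each $x_i$ with weight $h$ and to each $y_i$ with weight $g$. Let $P_t$ be the semigroup and $f=\tanh x_1-\tanh x_2$. In stationarity, Girsanov's formula gives

$$
\chi_{x_1y_1}-\chi_{x_2y_1}=\sigma^{-1}\sum_{j\ge0}\mathbb E\big[W_{y_1}(1)\,P_jf(s(1))\big].\tag{6}
$$

The process $|s_o|$ dominates a reflected diffusion with drift $-x+J\tanh x-2(h+g)$. As $J\to\infty$, $\tanh s_o$ therefore tends to a constant sign on bounded time intervals. By contraction, the pairs converge to copies of the pair with bias $\pm(h,g)$, independent given the sign. Thus each term of Eq. (6) converges to the corresponding term for $\partial_g\mathbb E\tanh x$.

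It remains to bound the terms uniformly in $J$. Let $\mathsf S$ swap the two pairs, and let $\xi$ denote their four coordinates. The measure $P_1(s,\cdot)\wedge P_1(\mathsf Ss,\cdot)$ is $\mathsf S$-invariant, so it annihilates antisymmetric functions. If $\hat P$ is $P_1$ minus this measure, then $|P_jf|\le2\hat P^j1$.

We can steer the process started at $\mathsf Ss$ onto the one started at $s$ in unit time, keeping their $o$-coordinates equal. The relative entropy cost is at most $C(1+|\xi|^2)$, independently of $J$. Two laws with relative entropy $H$ have overlap at least $\frac12e^{-H}$, so the removed mass is bounded below on bounded sets of $\xi$.

Also $P_1|\xi|^2\le\frac12|\xi|^2+C$. For small $\epsilon$ these two facts give $\hat P(1+\epsilon|\xi|^2)\le(1-c)(1+\epsilon|\xi|^2)$. Hence the terms of Eq. (6) decay geometrically, uniformly in $J$.

We conclude that $\chi_{x_1y_1}-\chi_{x_2y_1}\to\partial_g\mathbb E\tanh x$, and likewise $\chi_{y_1x_1}-\chi_{y_2x_1}\to\partial_h\mathbb E\tanh y$. These limits differ, while $\chi_{y_2x_1}=\chi_{y_1x_2}$ by the swap symmetry. So $\chi$ is not symmetric for large $J$. All its entries are positive, because the network is connected. ∎

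### Derivation of the amplifier estimates

Write $\xi_{j,i}\in\mathbb R^5$ for the state of motif $i$ in layer $j$. For $f$ a coordinate or its hyperbolic tangent, put $S_jf=m_j^{-1/2}\sum_if(\xi_{j,i})$. The *forward output* $F$ is this normalized sum of $\tanh$ over the out-ports of layer $\ell$. The *backward output* $B$ is the same sum over the in-ports of layer 1. The symbol $\Delta$ denotes a difference between two copies.

**Lemma 2.** *Consider a clipped amplifier with adapted inputs $|u|,|v|\le\theta^{-3}$.*

*(a) Started at zero, w.o.p. no field is clipped, and*

$$
|B|\le\Lambda\theta^{-3},\qquad \pm S_jf\le\Lambda G(1+\|u_\pm\|),\qquad |F(t)|\le\Lambda\theta^{-3}\ \text{ for }t\le t_0 ,
$$

*where $u_\pm$ are the positive and negative parts of $u$.*

*(b) Started at zero, w.o.p.*

$$
F=G\,\mathcal G*u+Y+O(\Lambda\theta^{-3})+O\big(\Lambda G(1+\|u\|_{[0,t_0]})\big)\mathbf 1_{t\le t_1}.
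$$

*Here $\mathcal G$ is a probability density with negligible mass outside $[t_0,t_1]$. The noise term $Y$ is given by Eq. (11), and $|Y|\le\Lambda G$.*

*(c) Take two copies with the same noise and drive, started in the box. If their initial states agree, $\mathbb E|\Delta B(t)|$ is negligible for all $t$. If their loads agree, the expected distance between their states is negligible for $t\ge t_1$.*

*(d) Two copies with the same noise, started at zero, satisfy w.o.p.*

$$
|\Delta F|\le\Lambda(G\|\Delta u\|+\|\Delta v\|)+\theta^{50},\qquad|\Delta B|\le\Lambda(\|\Delta u\|+\|\Delta v\|)+\theta^{50}.
$$

*For any starts in the box, the same holds at times $t\ge3t_1$, with the norms taken over $[t-2t_1,t]$.*

*Proof.* **The linear chain.** Put $U_j=(h_j,g_j)$, and write Eq. (3) as $U=\Gamma_0U+\text{sources}$. The matrix (4) has constant determinant and trace $\chi_{21}/y+y\chi_{12}$. Hence $\varrho$ decreases strictly on $(0,z]$, and $\varrho(z^2/y)=\varrho(y)$.

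Define the *$z$-norm* as the supremum norm in which layer $j$ is measured in units of $z^j$ times the Perron vector at $y=z$. In this norm $\|\Gamma_0\|\le\varrho(z)/\varrho(r)<1$. The same holds for every subchain.

Let $a_j$ be the value of $h_j$ for unit drive and zero load. This solution satisfies $|U_i|\le Cz^{i-j}a_j$ for $i\ge j$, and $a_{j+1}\asymp a_j$.

Suppose the coupling equals $1/\varrho(y)$ for the next $d$ steps from layer $j$. There Eq. (3) is a two-dimensional recursion with eigenvalues $y$ and $z^2/y$. The preceding bound forces the second component to be $O((y/z)^da_j)$, so $a_{j+1}/a_j=y+O((y/z)^d)$. Multiplying these ratios gives

$$
a_j\asymp r^{\min(j,\ell_1)},\qquad\big|(1-\Gamma_0)^{-1}_{ji}\big|\le C\,a_j/a_i .\tag{7}
$$

For $j\le i$, the second bound follows from the $z$-norm. For $j>i$, it holds because to the right of a source the solution is a multiple of the unit-drive solution. In the norm $\|U\|_a=\sup_{j,t}|U_j(t)|/a_j$, the resolvent is therefore bounded by $C\ell$.

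**An exact equation.** Let $P_t$ be the semigroup of a free motif. Its drift is Lipschitz, and contracts at rate at least $1/2$ between points that are far enough apart. For such drifts and additive nondegenerate noise, Eberle [16] proves $\operatorname{Lip}(P_tf)\le Ce^{-\gamma t}\operatorname{Lip}(f)$. Smoothing over unit time gives the same decay for the higher derivatives of $P_tf$.

Itô's formula yields

$$
S_jf(t)=S_j(P_tf)(0)+\int_0^t\tilde k_{j,f}(t,s)\cdot[U_j(s)]\,ds+\Xi_{j,f}(t),\tag{8}
$$

where

$$
\tilde k_{j,f}(t,s)=\frac1{m_j}\sum_i(\partial_1,\partial_2)P_{t-s}f(\xi_{j,i}(s)),\qquad
\Xi_{j,f}(t)=\frac{\sigma}{\sqrt{m_j}}\sum_i\int_0^t\nabla P_{t-s}f(\xi_{j,i}(s))\cdot dW_{j,i}.
$$

We have $0\le\tilde k\le Ce^{-\gamma(t-s)}$, and $|\Xi|\le M$ w.o.p.

Let $k_f(t)$ be the stationary mean of $(\partial_1,\partial_2)P_tf$. When $f$ is the $\tanh$ of a port, $k_f$ integrates to the corresponding entries of $\chi$. Apply Eq. (8) to the derivatives of $P_{t-s}f$ and divide by $\sqrt{m_j}$. For starts in the box, this gives

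$$
|\tilde k_{j,f}(t,s)-k_f(t-s)|\le Ce^{-\gamma(t-s)}\Big(Me^{-\gamma s}+\frac{Q+y}{\sqrt m}\Big)\tag{9}
$$

except with probability $Ce^{-cy^2}$.

From a zero start the first term of Eq. (8) vanishes, since $f$ is odd. So $U=\tilde\Gamma[U]+\text{noise}+(u,v)$, where the Volterra operator $\tilde\Gamma$ is built from the kernels $\tilde k$. Let $\Gamma$ be the operator built from the kernels $k_f$. We claim that w.o.p., on every initial time interval,

$$
|D|\le\tilde\Gamma|D|+E\quad\Longrightarrow\quad\|D\|_a\le\Lambda\|E\|_a .\tag{10}
$$

Up to time $C\log M$ this is Gronwall's inequality. By Eq. (9), the part of $\tilde\Gamma-\Gamma$ that acts on later times has norm $o(1/\ell)$. It can thus be absorbed using the resolvent bound, which proves the claim.

**Part (a).** Eq. (10) gives $\|U\|_a\le\Lambda(1+\|u\|+\|v\|/G)$. Hence $|U|\le\Lambda\theta^{-15}<Q$, and Eq. (8) bounds $B$ and $S_jf$. The one-sided bounds follow by comparison with the drives $u_+$ and $-u_-$.

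For the early bound on $F$, compare with a copy of the last $\ell/2$ layers that is cut off from the rest. That copy has gain of order one, so its output is $O(\Lambda\theta^{-3})$. The Euclidean distances $d_j$ between corresponding layers obey $\dot d_j\le C(d_{j-1}+d_j+d_{j+1})$, with a source $CQ$ at the cut. So $d_\ell\le Qe^{Ct_0-\ell/2}$ up to time $t_0$, which is negligible.

**Part (b).** Solve the equation for $U$ with the resolvent of $\Gamma$, treating $(\tilde\Gamma-\Gamma)U$ as a source. This resolvent is nonnegative, and its total masses are bounded by Eq. (7). Contraction in the $z$-norm survives a small exponential weight in time, so the mass beyond lag $t$ is at most $Cz^\ell e^{-ct}$. The mass that crosses the whole chain before time $t_0$ is at most $\sum_{i\ge\ell-1}(Ct_0)^i/i!$, which is negligible.

The drive contributes $G\,\mathcal G*u$, and the load contributes $O(\|v\|)$. The noise contributes

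$$
Y=\sum_{j=1}^{\ell}\sum_{p=1}^{2}\mathcal G_{j,p}*\Xi_{j,p},\tag{11}
$$

where $p$ now labels the $\tanh$ of a port. Each $\mathcal G_{j,p}$ is a deterministic nonnegative measure of mass at most $CG/a_j$, and $\mathcal G_{1,2}$ has mass at least $cG$.

In $(\tilde\Gamma-\Gamma)U$, the times $s\ge t_0$ contribute $O(Q^2/\sqrt m)$. The earlier times contribute at most $\Lambda a_j(1+\|u\|_{[0,t_0]})e^{-\gamma(t-t_0)_+}$ in layer $j$. Applying the resolvent gives the stated errors.

**Part (c).** By comparison we may assume that the copies are ordered. Let $D_j=\mathbb E\Delta U_j$, and let $e_j$ be the sum of $\mathbb E\Delta S_jf$ over the five coordinates. Up to time $t_0$, Gronwall's inequality in the $z$-norm costs a factor $e^{Ct_0}$.

For later times, subtract the two versions of Eq. (8) started at $t_0$. Use Eq. (9) with $y$ a small multiple of $\sqrt m$, together with $\mathbb E|\Delta\tilde k|\le Ce^{-\gamma(t-s)}e_j(s)/\sqrt m$. For any fixed $\epsilon>0$ we obtain

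$$
\mathbb E\Delta S_jf(t)\le Ce^{-\gamma(t-t_0)}e_j(t_0)+\int_{t_0}^t\Big\{k_f(t-s)\cdot D_j+e^{-\gamma(t-s)}\Big(\epsilon|D_j|+\frac{CQ}{\sqrt m}e_j+e^{-cm}\Big)\Big\}ds .
$$

For small $\epsilon$ this system still contracts in the $z$-norm, also with a small exponential weight in time. Therefore

$$
e_j(t)\le z^je^{Ct_0}\Big(e^{-ct}\max_ie_i(0)+z^{-\ell}\sup_s\mathbb E\Delta v(s)+e^{-cm}\Big).
$$

Since $e_i(0)\le e^{CM}$ and $t_0\ll\ell\ll t_1\ll m$, both claims follow.

**Part (d).** Again take ordered copies. Eq. (8) for the coordinates gives $m_j^{-1}\sum_i|\Delta\xi_{j,i}|\le CQ/\sqrt m$ w.o.p. Hence

$$
|\Delta\tilde k|\le Ce^{-\gamma(t-s)}Q/\sqrt m,\qquad|\Delta\Xi|\le CM(Q/\sqrt m)^{1/2}.
$$

These add a source $O(\Lambda\theta^{90})$ to the equation for $\Delta U$, and Eq. (10) gives the claim. For general starts, part (c) lets us replace each copy by one restarted from zero at the last integer time before $t-t_1$. ∎

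### Derivation of the pool response

In this subsection $P_t$ is the semigroup of $dx=b(x)\,dt+\sigma\,dW$. Put $\psi_t=\partial_xP_t\tanh$ and $\kappa(t)=\pi(\psi_t)$.

**Lemma 3.** *Let $K$ be large, with $K\le C\sqrt M$. All fields below are deterministic and bounded by $2\theta$.*

*(a) We have $\tau\asymp\int_0^Kdx/\pi(x)$, and $\kappa\ge0$ has mass $\beta\asymp K$. The density $\nu=\kappa/\beta$ has mass at most $Ce^{-t/\tau}$ beyond $t$, and $\|\nu-\tau^{-1}e^{-t/\tau}\|_{L^1}\to0$ as $K\to\infty$.*

*(b) Under a field $h(t)$, from a start $|x_0|\le M$,*

$$
\big|\mathbb E\tanh x(t)-P_t\tanh(x_0)-\kappa*h(t)\big|\le\Lambda\big(\theta^2+\|h\|_{[0,t_0]}\big).
$$

*(c) Let $x^\pm$ have a common noise, starts $\pm M$ and fields $h\pm\eta$. For $t\ge M^6\tau$, we have $\mathbb E(x^+-x^-)\le\Lambda\eta$ up to a negligible error.*

Part (a) gives $\log\tau\asymp K^2$, and shows that changing $K$ by $O(1/K)$ changes $\tau$ by a bounded factor. Since $\tau$ is continuous in $K$, the weights $K_k$ exist, and $K_L\asymp\sqrt{\log T}$.

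*Proof.* For $|w|\le2\theta$, let $\pi_w\propto\pi\,e^{2wx/\sigma^2}$ on $[0,\infty)$. This is the stationary law of the reflected diffusion with drift $b+w$. Up to bounded factors it increases on $[0,K]$, and it has a Gaussian tail beyond $K$. Thus

$$
\pi_w[0,x]\le CK\pi_w(x)\quad(x\le K),\qquad\pi_w[x,\infty)\le C\pi_w(x)\quad(x\ge K).\tag{12}
$$

By Cheeger's inequality, the reflected diffusions have spectral gap at least $c/K^2$. From a start in the box, their $\chi^2$-distance to equilibrium at time 1 is at most $e^{CM^2}$, by a Girsanov comparison with the Ornstein–Uhlenbeck process. So they are in equilibrium, up to negligible error, from time $t_0$ on.

**Part (a).** The first nonconstant eigenfunction is odd. Muckenhoupt's criterion for Hardy's inequality [17] therefore gives $\tau\asymp\sup_{x>0}\pi[x,\infty)\int_0^x1/\pi$. This is comparable to $\int_0^K1/\pi$.

Integration by parts gives

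$$
\kappa(t)=-\frac{2}{\sigma^2}\frac d{dt}\,\pi(x\,P_t\tanh),
$$

which yields the mass and the tail bound.

Eigenfunctions alternate in parity, so every eigenvalue above $1/\tau$ is at least $c/K^2$. The Dirichlet form of $\tanh$ is at most $Ce^{-cK}$. The component of $\tanh$ orthogonal to the first eigenfunction thus has norm at most $CKe^{-cK}$. By Cauchy–Schwarz, the higher modes contribute $O(Ke^{-cK})$ to $\nu$ in $L^1$.

**Part (b).** The function $\psi_t$ is even and nonnegative. It also decreases on $[0,\infty)$, a dynamical analogue of the GHS inequality [18]. Indeed, $y=\psi_t'$ satisfies

$$
\partial_ty=\tfrac{\sigma^2}2y''+by'+2b'y+b''\psi_t,\qquad y(t,0)=0.
$$

On $x>0$ both $b''$ and the initial datum are nonpositive, so the maximum principle gives $y\le0$. Moreover $\psi_t\le CK$, by Gronwall's inequality for $t\le1/K$ and by steering afterwards.

Itô's formula gives

$$
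\mathbb E\tanh x(t)=P_t\tanh(x_0)+\int_0^th(s)\,\mathbb E\psi_{t-s}(|x(s)|)\,ds.
$$

The process $|x|$ lies between the reflected diffusions with drifts $b\pm2\theta$. For $s\ge t_0$, the last expectation therefore lies between $\pi_{2\theta}(\psi_{t-s})$ and $\pi_{-2\theta}(\psi_{t-s})$, up to negligible error.

Because $\psi$ decreases, Chebyshev's correlation inequality gives

$$
\pi_0\big(\psi\,(e^{4\theta x/\sigma^2}-1)\big)\le CK\theta\,\pi_0(\psi).
$$

Both bounds are thus $(1+O(K\theta))\kappa(t-s)$. The times $s\le t_0$ contribute an error at most $CKt_0\|h\|_{[0,t_0]}$.

**Part (c).** At time $M^4\tau$ the term $P_t\tanh(x_0)$ is negligible. By (b), $\mathbb E\tanh x=o(1)$, while $\mathbb E|\tanh x|\ge9/10$. So each sign has probability at least $1/3$.

Two independent solutions with the same field have therefore crossed by then with probability at least $1/9$. After $M^2$ repetitions, the initial state is forgotten up to negligible error. We may thus start $x^+$ and $x^-$ from one point of law $\pi$, and extend them stationarily to negative times.

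Then $|x^\pm|$ lies stochastically between $\pi_{-2\theta}$ and $\pi_{2\theta}$ at all times. We use the following local bound [19]: a nonnegative solution of a Fokker–Planck equation whose drift is $O(1/\rho)$ is at most $C$ times its average over a backward parabolic cylinder of radius $\rho$. Taking $\rho=1/(K+|x|)$ and using Eq. (12), the densities of $x^\pm$ satisfy

$$
p^\pm(t,x)\le CK(K+|x|)\,\pi_{2\theta}(|x|).
$$

The function $D(t,x)=\mathbb P(x^-\le x<x^+)$ vanishes at $t=0$ and solves

$$
\partial_tD=\tfrac{\sigma^2}2D''-(b+h)D'+\eta(p^++p^-).
$$

Since $\frac{\sigma^2}2\pi_{2\theta}'=(b+2\theta)\pi_{2\theta}$, the function

$$
\bar D(x)=C'\eta K\int_{|x|}^\infty(Ky+y^2)\,\pi_{2\theta}(y)\,dy
$$

is a supersolution for large $C'$. Hence $\mathbb E(x^+-x^-)=\int D\,dx\le\int\bar D\,dx\le CK^4\eta$. ∎

### Derivation of the mixing time

Pool $k\le L$ gives amplifier $k+1$ the drive $\theta^{-2}X_k$. It gives amplifier $k$ the load $2c_knX_k/(\beta_kG)=O(\theta^{-5/2})$. So Lemma 2 applies. The pool receives the field $[H_k]$, where

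$$
H_k=\frac{2c_k}{\beta_kG}F^{(k)}+\theta^{14}B^{(k+1)}\tag{13}
$$

and superscripts label amplifiers. If the drive of amplifier $k$ is held fixed, Lemma 2(d) bounds the feedback of the pool on itself:

$$
|\Delta H_k|\le\Lambda\theta^{11}\|\Delta X_k\|+\theta^{50}.\tag{14}
$$

For $k\le L$, let $\mathcal N_k$ consist of amplifiers $1,\dots,k+1$ and pools $1,\dots,k$, with the last amplifier unloaded. Let $\mathcal N_{L+1}$ be the whole system.

We also use a feedforward variant $\tilde{\mathcal N}_k$. In it, $\mathcal N_{k-1}$ runs autonomously. A second copy of amplifier $k$, with the same initial state, noise and drive, is attached to pool $k$ and so to amplifier $k+1$.

If we discard the unloaded copy, the remaining process obeys the equations of $\mathcal N_k$, apart from an error $\theta^{14}\Delta B$ in the field on pool $k-1$. By Lemma 2(c) and steering, **the path laws of $\tilde{\mathcal N}_k$ and $\mathcal N_k$ differ negligibly**. Iterating, the path law of everything up to pool $k$ is the same in the whole system as in $\mathcal N_k$, up to negligible error.

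**Lemma 4.** *For $0\le k\le L$, the laws of $\mathcal N_k$ from any two starts in the box are within $(k+1)\theta$ in total variation at time $\Lambda\tau_k$, where $\tau_0=\tau_1/4$.*

*Proof.* We use a coupling with a control, in the manner of [20]. For $k=0$, apply Lemma 2(c) and steer. We show that each further level adds a time $\Lambda\tau_k$ and an error $\theta$, with $\Lambda$ independent of $k$.

Run $\tilde{\mathcal N}_k$ from the two starts. By induction we can couple the runs so that their $\mathcal N_{k-1}$ parts agree at a fixed time, except with probability $k\theta$. Condition on the states at that time, which are w.o.p. in the box, and use a common noise from then on. Call a process *external* if it is adapted and does not depend on the noise of pool $k$.

*First approximation.* Compute a field $H^0$ from Eq. (13), using fresh copies of the two amplifiers with the same noise and with $X_k$ replaced by zero. It is external. By Eq. (14), both runs have $|H_k-H^0|\le\Lambda\theta^{11}$ after time $3t_1$.

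From then on, both pools lie between the pools started at $\pm M$ with fields $[H^0]\pm\Lambda\theta^{11}$. Given the external noise, each of these comparison pools has independent nodes. Let $X^0$ be the conditional mean activity of the lower one, which is external. Lemma 3(c) and Hoeffding's inequality show that, after a further time $M^6\tau_k$, both runs satisfy

$$
|X_k-X^0|\le\Lambda\theta^{11}+2Mn^{-1/2}\le\Lambda\theta^8\qquad\text{w.o.p.}
$$

*Second approximation.* Compute an external field $H^1$ in the same way, with $X_k$ replaced by $X^0$. After a further time $2t_1$, Eq. (14) gives $|H_k-H^1|\le\Lambda\theta^{19}$ in both runs.

Repeat the comparison with these fields. At a time $t_*\le\Lambda\tau_k$, the expected $\ell^1$ distance between the two pools is at most $\Lambda n\theta^{19}=\Lambda\theta^3$. So the distance is at most $\theta^{3/2}$, except with probability $\Lambda\theta^{3/2}$.

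*Control.* On that event, add a drift to pool $k$ in the second run. Choose it so that the difference between the pools decreases linearly to zero in unit time, and then stays zero for a time $t_1$.

By Eq. (14), the two fields w.o.p. remain within $\Lambda\theta^{19}$ of each other. The control thus has expected energy at most $\Lambda(\theta^3+n\theta^{38})$. It changes the law of the second run by at most $\Lambda\theta^{3/2}$.

At the end of this period, Lemma 2(c) shows that the amplifiers of the two runs are a negligible distance apart. Pass to $\mathcal N_k$ and steer for one unit of time. The total additional error is $\Lambda\theta^{3/2}\le\theta$. ∎

**Corollary 5.** *Let $R(t)$ be a functional of the path of $\mathcal N_k$ on $[t-\Lambda\tau_k,t]$, started at zero. Suppose that it is odd under $s\mapsto-s$ and that $|R|\le\eta$ w.o.p. Let $\Omega$ be a probability measure that gives mass at most $\epsilon$ to each interval of length $\tau_k$. Then, for each $t$, $|\Omega*R(t)|\le\Lambda\eta\sqrt\epsilon$ w.o.p.*

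*Proof.* Truncate $R$ at $\pm\eta$. It then has mean zero, by symmetry. Apply Lemma 4 $M^2$ times to the process and an independent copy. This shows that past and future, when separated by a time $\Lambda\tau_k$, are independent up to negligible total variation.

Cut time into blocks of a larger length $\Lambda\tau_k$. The contributions of the even blocks can be replaced by independent ones at negligible cost, and so can those of the odd blocks. Since $\sum\Omega(\text{block})^2\le\Lambda\epsilon$, Hoeffding's inequality applies. ∎

### Derivation of the accuracy of the vote

**One stage.** On $[0,t_0]$, Lemma 2(a) shows that every pool receives a field smaller than $\theta^2$. Comparison with the constant fields $\pm\theta^2$, Lemma 3(b) and Hoeffding's inequality give $|X_k|\le\Lambda\theta^2$ there. All drives are then at most $\Lambda$ on $[0,t_0]$.

Put $X_0=\alpha F^{(1)}/G$. Let $\mathcal G_1$ be the unit mass at zero, and let $\mathcal G_k=\mathcal G$ for $k\ge2$. Eq. (13) and Lemma 2(a,b) give, w.o.p.,

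$$
H_k=\frac2{\beta_k}\,\mathcal G_k*X_{k-1}+O(\Lambda\theta^2),\qquad1\le k\le L.\tag{15}
$$

Define the errors

$$
R_0=X_0-\frac{\alpha}{G}Y,\qquad R_k=X_k-\kappa_k*\Big[\frac2{\beta_k}\,\mathcal G_k*X_{k-1}\Big].
$$

In $\tilde{\mathcal N}_k$, the bracket is independent of the noise of pool $k$. For $k=1$ we first replace $F^{(1)}$ by the output of the unloaded copy, which changes the bracket by $O(\Lambda\theta^{10})$.

Compare pool $k$ with the conditionally independent nodes driven by this bracket $\pm\Lambda\theta^2$. Lemma 3(b) and Hoeffding's inequality give

$$
|R_k|\le\Lambda\theta^2\qquad\text{w.o.p.}\tag{16}
$$

By Lemma 2(b), the same holds for $R_0$ after time $t_1$, and $|R_0|\le\Lambda\alpha$ before then.

Each $R_k$ is odd. Truncating its kernels at lag $\Lambda\tau_k$ changes it negligibly. So Corollary 5 applies to it, with $R_0$ regarded as a functional of $\mathcal N_1$.

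**All stages.** Put $\omega_k=\nu_k*\mathcal G_k$ and $\Omega_{jk}=\omega_{j+1}*\dots*\omega_k$, with $\Omega_{kk}$ the unit mass at zero. Let $\epsilon_{jk}$ be the largest mass that $\Omega_{jk}$ gives to an interval of length $\tau_j$.

Choose $K_1$ so that the $L^1$ error in Lemma 3(a) is at most $1/8$. Then $\epsilon_{jk}\le\tau_j/\tau_k+\epsilon_{j,k-1}/8$, and hence

$$
\epsilon_{jk}\le C\,4^{j-k}.\tag{17}
$$

If the brackets in $R_1,\dots,R_k$ do not truncate, then

$$
X_k=2^k\frac\alpha G\,\Omega_{0k}*Y+\sum_{j=0}^k2^{k-j}\,\Omega_{jk}*R_j .
$$

By Corollary 5 and Eqs. (16) and (17), averaging cancels each gain factor $2^{k-j}$. The initial part of $R_0$ contributes at most $\Lambda\alpha2^{-k}$. Thus, w.o.p.,

$$
X_k=2^k\frac\alpha G\,\Omega_{0k}*Y+O\big(\Lambda\theta^2+\Lambda\alpha2^{-k}\big).\tag{18}
$$

By Eq. (11), the main term at any fixed time is a stochastic integral. Its quadratic variation is at most

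$$
C\alpha^2\,4^k\,\big\|\Omega_{0k}*e^{-\gamma t}\big\|_{L^2}^2\sum_{j\le\ell}a_j^{-2}\le C\alpha^2,\tag{19}
$$

by Eqs. (7) and (17). So $|X_k|\le\Lambda\alpha\ll\theta$ w.o.p., and the next bracket does not truncate.

By induction, Eq. (18) holds for all $k\le L$. By Eq. (15) and Lemma 2(a), no field is ever clipped, w.o.p.

**Adding the signal.** By symmetry take $I>0$. Both readouts in the theorem are increasing. By comparison we may therefore apply the signal only to the in-ports of the periphery, and reduce it until $I^2NT\le M$. We may also assume that $I^2NT$ exceeds a large constant, since otherwise the theorem is empty.

The signal is now a change of measure whose density has second moment at most $e^{M/\sigma^2}$. Every w.o.p. statement about paths therefore remains true, provided that $Y$ is computed with $\sigma\,dW+I\,dt$ in place of $\sigma\,dW$ at the stimulated nodes.

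This adds a nonnegative term to each $\Xi_{1,p}$. By Eq. (9), the term added to $\Xi_{1,2}$ is at least $cI\sqrt N$ on $[2t_0,T]$.

The measure $\Omega_{0L}*\mathcal G_{1,2}$ has mass at least $cG$, and its mean lag is at most $C\tau_L+CLt_1\le T/8$. At least half its mass is therefore at lags below $T/4$. Since $2^L\asymp\sqrt T$, Eq. (18) becomes

$$
X_L(t)\ge c\,\alpha I\sqrt{NT}\;\mathbf 1_{[T/2,T]}(t)+\mathcal M(t)-o(\alpha),\tag{20}
$$

where $\mathcal M(t)$ is a stochastic integral obeying Eq. (19). Taking $t=T$ and applying the concentration bound proves part 1 of the theorem. ∎

### Retention of the decision

Write $X,\beta,\tau,\omega$ for the quantities of pool $L+1$. Here $\tau\asymp T$, and $\omega$ is within $o(1)$ of $\tau^{-1}e^{-t/\tau}$ in $L^1$. As in Eq. (15), the field on this pool is

$$
\frac2\beta\,\mathcal G*(X_L+X)+O(\Lambda\theta^2).
$$

**A lower barrier.** Put $\delta=\theta^{5/4}$, and let $x$ solve

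$$
x=2\omega*\big(X_L+\min(x,\delta)\big)-\Lambda'\theta^2,\tag{21}
$$

where $\Lambda'$ is a sufficiently large power of $M$. We claim that w.o.p. $X>x$ for as long as $x\ge-\delta$.

It suffices to check this in $\tilde{\mathcal N}_{L+1}$ with $I=0$. There $x$ is independent of the pool's noise. Until $X$ meets $x$, the true field is at least

$$
\frac2\beta\,\mathcal G*\big(X_L+\min(x,\delta)\big)-\Lambda\theta^2.
$$

This comparison field is bounded by $\theta$. It is $O(\Lambda\theta^2)$ on $[0,t_0]$, with $\Lambda$ independent of $\Lambda'$, because $\mathcal G$ has negligible mass there. By Lemma 3(b) and Hoeffding's inequality, the nodes it drives have activity strictly above $x$. So $X$ cannot meet $x$.

**Growth.** Until $x$ reaches $\delta$, Eq. (21) reads $x=2\omega*x+y$, where $y=2\omega*X_L-\Lambda'\theta^2=O(\Lambda\alpha)$. Define $\zeta$ by $2\int e^{-\zeta t}\omega(t)\,dt=1$, and put

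$$
\phi(t)=2\zeta\int_t^\infty e^{-\zeta(s-t)}\omega(s)\,ds.
$$

Then $\zeta\tau\to1$ and $\|\phi-\omega\|_{L^1}\to0$.

The function $w=\phi*x$ satisfies $w'=\zeta(w+y)$. Also $x=2w+2(\omega-\phi)*x+y$. Solving these two equations gives

$$
x(t)=(2+o(1))Ze^{\zeta t}+O(\Lambda\alpha),\qquad Z=\int\zeta e^{-\zeta s}X_L(s)\,ds-\Lambda'\theta^2 .
$$

A time average of $\mathcal M$ also obeys Eq. (19). So by Eq. (20), $Z\ge\alpha$ except with probability $Ce^{-cI^2NT}$.

On this event $x\ge-\Lambda\alpha$, and $x$ reaches $\delta$ at a time $t_*\in[2\tau,\ CT\log M]$. Moreover $x\ge c\delta$ on $[t_*-2\tau,t_*]$. Since $\omega[0,2\tau]\ge3/4$, Eq. (21) then keeps $x$ above $c\delta$ at all later times.

Thus $X\ge-\Lambda\alpha$ always, and $X\ge c\delta$ after $t_*$. Averaging Eq. (1) over the pool shows that its mean state is also at least $c\delta$ after time $t_*+M$.

**The leading eigenvector.** The amplifier blocks of $A$ have bounded norm, and the couplings to the pools have norm $O(\theta^5)$. Without the last pool, $A$ therefore has norm at most $K_L+O(\theta^5)$. The last pool has self-weight $K_L+1/M$, and its coupling to the rest has norm $O(\theta^6)$.

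Hence the part of $\hat e$ outside the last pool has norm at most $CM\theta^6$. This gives $p\le2n$ and $\lambda_c\asymp\sqrt{\log T}$.

By symmetry, $\hat e$ is constant on each pool and on each node type within a layer. There are at most $\Lambda$ such classes. Outside the last pool, the sum of the states in a class, divided by the square root of its size, is at least $-\Lambda\theta^{-14}\alpha$. For amplifiers this is Lemma 2(a). For pools it follows by averaging Eq. (1). Since $\sqrt n=\theta^{-8}$,

$$
\hat e\cdot s(t)\ge\theta^{-8}(c\delta-\Lambda\alpha)>0\qquad\text{for }t\ge t_*+M .
$$

This proves part 2 of the theorem. ∎

### Impact of a mistuned coupling

Let $|\mu-1|\le M^{-10}$, with $A$ unchanged. The semigroup bounds for the motif are uniform in $\mu$. With Duhamel's formula, they show that $\chi$ changes by $O(M^{-10})$.

Contraction in the $z$-norm therefore persists. The resolvent has $a$-norm $O(\ell)$, so a Neumann series preserves Eq. (7) and changes $G$ by a factor $1+O(M^{-5})$. By their explicit formulas, each $\beta_k$ changes by a factor $1+O(M^{-8})$, and each $\tau_k$ by a bounded factor.

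The gain 2 of each stage, and of the final loop, becomes $2(1+O(M^{-5}))$. There are $O(M)$ stages, so every product of gains changes by a factor $1+o(1)$. All the estimates above remain valid, which completes the proof of the theorem. ∎
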